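# Dueling Convex Optimization without Bias Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Saha, Koren and Mansour (2021) that normalized gradient descent minimizes a $\beta$-smooth convex function on $\mathbb R^d$ to expected error $\epsilon$ using $O(d\beta D/\epsilon)$ pairwise comparisons, where $D$ bounds the initial squared distance to a minimizer. Existing analyses treat each comparison as a biased estimate of the gradient direction, and most of their work goes into controlling the bias. We give a short proof in which no bias appears: the divergence theorem and an integration along a half-circle show directly that the expected step points towards the minimizer. The proof covers the original algorithm with its original parameters. It also allows a much larger perturbation radius, independent of $d$ and $D$. The rates for strongly convex functions and for noisy comparisons follow as consequences.

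## 1. Introduction

In many optimization problems one can ask which of two decisions is better, but cannot measure how good either is. Saha, Koren and Mansour (2021), hereafter SKM, showed that such feedback suffices to match the non-accelerated rate of zeroth-order smooth convex optimization. Their algorithm, $\beta$-NGD, compares $x+\gamma u$ with $x-\gamma u$ for a random unit vector $u$ and takes a small step towards the winner. This paper gives a simpler explanation of why it works.

**Problem Formulation (informal).** A learner submits pairs of points and is told, possibly with noise, which has the smaller value under a fixed convex function $f$. It must find a point of expected suboptimality at most $\epsilon$ with few queries. The main theorem of SKM (their Thm. 5, whose noisy form is their Thm. 10) says that $\beta$-NGD does so with $O(d\beta D/\epsilon)$ exact comparisons.

The known proof goes through the normalized gradient $\nabla f(x)/\|\nabla f(x)\|$. Before the usual descent argument can be applied, it needs:

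1. the mean of $\operatorname{sign}(\nabla f(x)\cdot u)u$, with a lower bound on its length;
2. a small-ball estimate for the event that the comparison disagrees with $\operatorname{sign}(\nabla f(x)\cdot u)$, which leaves a bias that grows as $\|\nabla f(x)\|$ shrinks;
3. a lower bound on the gradient norm at suboptimal iterates;
4. an upper bound on the distance the iterates can travel;
5. a choice of $\gamma$, depending on both bounds, that makes the bias negligible.

**Our contributions.**

- We replace these five steps by one inequality with no bias term (Thm. 2). Its proof rests on the fact that the outcome of a duel is an odd function of the perturbation, so it must change along every half-circle.
- We derive the main theorem from this inequality by a single recursion (Thm. 3). The complete proof consists of Eq. (1), Sec. 3 and Sec. 4.1. It allows every $\gamma\le\frac1{20}\sqrt{\epsilon/\beta}$, and also applies to differentiable Lipschitz objectives with no smoothness bound (Rem. 3).
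- We deduce the rates for strongly convex functions (Thm. 4, with a modified restart rule) and for noisy comparisons (Thm. 6).

**Related work.** The steps above are reused by Saha et al. (2023) for multiway comparisons on bounded domains. The most streamlined version we know is that of Ren et al. (2026, Lems. 3.1–3.2 and Thm. 3.7), who extend it to manifolds. They improve the constant in step 1 and remove a logarithm from step 2. They retain the bias term, and use a radius of order $(\epsilon/\beta)^{3/2}/(d(\sqrt D+\eta T)^2)$ for $T$ steps of length $\eta$.

Other algorithms use comparisons differently. The stochastic three points method (Bergou et al., 2020) has a short analysis, but its bound involves the radius of the initial sublevel set, which may be infinite in our setting. Zhang and Li (2024) and Scheinberg and Xiong (2026) estimate a whole gradient or normal direction at each iterate and then control the estimation error. Richtárik and Mahran (2026) and Lobanov (2026) obtain the faster rate $\tilde O(d\sqrt{\beta D/\epsilon})$ with more elaborate methods. The former uses direction estimation and inner searches. The latter uses anisotropic probes and a bias bound weighted by the objective gap. We claim no improvement in rate.

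Our tools are classical. The divergence identity is the one used by Flaxman et al. (2005). It was applied to duels with a *differentiable* preference function by Yue and Joachims (2009) and, closest to our calculation, by Saha et al. (2022, Eq. (3)). The latter argument needs a lower bound on the derivative of the preference function, and sign feedback is treated separately there. Our observation is that oddness can take the place of that lower bound.

Lem. 1, which makes this possible, is a case of the $L^1$ Poincaré inequality on the ball. We prove it by the rotation argument of Maurey and Pisier (Pisier, 1986; see Bobkov and Volzone, 2024, for rotation-invariant measures). Placing a ball inside a sublevel set is the standard device for analyzing normalized gradient descent (Nesterov, 1984; Hazan et al., 2015), and SKM use it too. The restart rule of Sec. 4.2 appears, up to constants, in Lobanov (2026, Thm. 4.2). The resampling routine of Sec. 5 is that of SKM.

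## 2. Preliminaries and Problem Statement

**Notation.** We write $\mathcal B$ and $\mathcal S$ for the closed unit ball and the unit sphere of $\mathbb R^d$. Inside expectations, $w\sim\mathrm{Unif}(\mathcal B)$ and $u\sim\mathrm{Unif}(\mathcal S)$. We set $a_+=\max(a,0)$, and $\operatorname{sign}(a)=1$ for $a\ge0$ and $-1$ otherwise. For a real random variable $X$, $\|X\|_{L^2}=(\mathbb E X^2)^{1/2}$.

**Problem Setup.** The function $f:\mathbb R^d\to\mathbb R$ is convex, has a $\beta$-Lipschitz gradient, and has a minimizer $x^*$. A duel $(x,y)$ returns $\operatorname{sign}(f(x)-f(y))$, flipped independently with probability $1/2-\nu$. The parameter $\nu\in(0,1/2]$ is unknown. Until Sec. 5 there is no noise, that is, $\nu=1/2$.

**Objective.** We seek a point $x$ with $\mathbb E f(x)-f(x^*)\le\epsilon$. It is convenient to measure suboptimality as a length:
$$r(x):=\sqrt{2(f(x)-f(x^*))/\beta}.$$
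This function orders points exactly as $f$ does, and it is 1-Lipschitz. Indeed, smoothness gives $f(x^*)\le f(x-\nabla f(x)/\beta)\le f(x)-\|\nabla f(x)\|^2/(2\beta)$, so $\|\nabla f(x)\|\le\beta r(x)$. Using smoothness again,
$$r(y)^2\le r(x)^2+\tfrac2\beta\nabla f(x)\cdot(y-x)+\|y-x\|^2\le\big(r(x)+\|y-x\|\big)^2. \tag{1}$$

## 3. Obtaining a Descent Direction from One Comparison

The main result of this section is Thm. 2. It relies on the following fact, which says that an odd function on the ball cannot be large unless its gradient is large.

**Lemma 1.** *For every odd, continuously differentiable $\varphi:\mathbb R^d\to\mathbb R$,*
$$\mathbb E\|\nabla\varphi(w)\|\ge\frac{\sqrt d}{3}\,\mathbb E|\varphi(w)|.$$

*Proof.* If $d=1$, then $|\varphi(w)|=\frac12|\varphi(w)-\varphi(-w)|\le\frac12\int_{-1}^1|\varphi'|$, which suffices.

Let $d\ge2$. Given $w$, draw $v$ uniformly among the vectors orthogonal to $w$ and of the same length. The half-circle $w_\theta=w\cos\theta+v\sin\theta$, $\theta\in[0,\pi]$, joins $w$ to $-w$. A uniformly random orthonormal pair stays uniform when rotated in its own plane, so $(w_\theta,\frac{d}{d\theta}w_\theta)$ has the law of $(w,v)$ for every $\theta$. Hence
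$$2\,\mathbb E|\varphi(w)|\le\int_0^\pi\mathbb E\Big|\frac{d}{d\theta}\varphi(w_\theta)\Big|\,d\theta=\pi\,\mathbb E|\nabla\varphi(w)\cdot v|\le\frac{\pi}{\sqrt{d-1}}\,\mathbb E\|\nabla\varphi(w)\|.$$
The last step is Cauchy–Schwarz given $w$: since $v$ is uniform on a sphere of radius at most 1 in a $(d-1)$-dimensional subspace, $\mathbb E[(a\cdot v)^2\mid w]\le\|a\|^2/(d-1)$ for every $a$. Finally, $\pi/\sqrt{d-1}\le6/\sqrt d$. $\square$

**Theorem 2 (A duel points towards every sufficiently better point).** *Let $x,p\in\mathbb R^d$ and $\gamma>0$ satisfy $s:=r(x)-r(p)-2\gamma>0$. Then*
$$\mathbb E\big[\operatorname{sign}\big(f(x+\gamma u)-f(x-\gamma u)\big)\,u\cdot(x-p)\big]\ge\frac{s}{3\sqrt d}.$$

*Proof.* Put $z=x-p$, and take any $y$ with $\|y-x\|\le\gamma$. By (1), $r(y)\ge r(p)+s+\gamma$. In particular $y$ is not a minimizer, so $g=\nabla f(y)\ne0$. The point $q=p+(y-x)+sg/\|g\|$ is within $s+\gamma$ of $p$, so $r(q)\le r(y)$. Convexity gives $g\cdot(q-y)\le f(q)-f(y)\le0$, that is,
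$$z\cdot\nabla f(y)\ge s\|\nabla f(y)\|>0. \tag{2}$$

Consider the odd functions $F(w)=f(x+\gamma w)-f(x-\gamma w)$ and $\varphi=\tanh(kF)$, where $k>0$. The gradient $\nabla\varphi(w)$ is a positive multiple of $\nabla f(x+\gamma w)+\nabla f(x-\gamma w)$. By (2) and the triangle inequality, $z\cdot\nabla\varphi\ge s\|\nabla\varphi\|$ on $\mathcal B$. The divergence theorem, with $\mathrm{area}(\mathcal S)=d\cdot\mathrm{vol}(\mathcal B)$, and Lem. 1 now give
$$\mathbb E[\varphi(u)\,u\cdot z]=\frac1d\,\mathbb E[z\cdot\nabla\varphi(w)]\ge\frac sd\,\mathbb E\|\nabla\varphi(w)\|\ge\frac{s}{3\sqrt d}\,\mathbb E|\varphi(w)|. \tag{3}$$

Let $k\to\infty$ and use bounded convergence. The left side tends to $\mathbb E[\operatorname{sign}(F(u))\,u\cdot z]$, because the set of ties $\{F(u)=0\}$ is symmetric and contributes zero. On the right, $\mathbb E|\varphi(w)|\to1$: by (2), $F$ is strictly increasing on every chord of $\mathcal B$ in direction $z$, so $F(w)\neq0$ almost surely. $\square$

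## 4. Noiseless Case: Convergence of Normalized Gradient Descent

### 4.1. $f$ is convex and $\beta$-smooth

**Algorithmic ideas.** Each round of $\beta$-NGD uses one duel to move and a second to keep track of the best iterate so far. We state the algorithm as SKM describe and analyze it in their text. (Their pseudocode has misprints in the orientation of the first duel and in the use of the second.)

> **Algorithm 1** $\beta$-NGD$(x_1,\eta,\gamma,T)$
>
> Set $\tilde x_1=x_1$. For $t=1,\dots,T$:
>
> 1. Draw $u_t\sim\mathrm{Unif}(\mathcal S)$ and obtain $h_t=\operatorname{sign}\big(f(x_t+\gamma u_t)-f(x_t-\gamma u_t)\big)u_t$.
> 2. Set $x_{t+1}=x_t-\eta h_t$.
> 3. Let $\tilde x_{t+1}$ be the better of $x_{t+1}$ and $\tilde x_t$.
>
> Return $\tilde x_{T+1}$.

**Theorem 3 (Main theorem; SKM, Thm. 5).** *Given $\epsilon,D>0$, run Alg. 1 with*
$$\eta=\frac{\sqrt\epsilon}{20\sqrt{d\beta}},\qquad 0<\gamma\le\frac1{20}\sqrt{\frac\epsilon\beta},\qquad T\ge\frac{30\,d\beta D}{\epsilon}. \tag{4}$$
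*It makes $2T$ comparisons, and for every $p$ with $\|x_1-p\|^2\le D$,*
$$\mathbb E\big(r(\tilde x_{T+1})-r(p)\big)_+^2\le 2\epsilon/\beta. \tag{5}$$
*In particular, if $\|x_1-x^*\|^2\le D$, then $\mathbb E f(\tilde x_{T+1})-f(x^*)\le\epsilon$.*

**Remark 1 (The original parameters are covered).** Write $\rho=\sqrt{\epsilon/\beta}$. SKM use the same $\eta$, a budget $T\ge400\,d\beta D/((\sqrt2-1)\epsilon)$, and
$$\gamma=\frac{\rho^3}{240\sqrt2\,d\,(D+\eta T)^2\sqrt{\log\big(480\sqrt d\,(D+\eta T)/(\sqrt2\rho)\big)}}.$$
If $D\ge\rho^2$, then $\eta T\ge\rho$, so $\gamma\le\rho/240$ and (4) holds. If $D<\rho^2$, then $x_1$ is already $\epsilon$-optimal by smoothness, and the output is no worse than $x_1$.

*Proof of Thm. 3.* Let $c=2\eta/(3\sqrt d)$, and define
$$z_t=x_t-p,\qquad s_t=\big(r(\tilde x_t)-r(p)-2\gamma\big)_+,\qquad X_t=\big(\|z_t\|^2+c(t-1)s_t\big)\mathbf 1(s_t>0).$$
The sequence $s_t$ is nonincreasing. Write $\mathbb E_t$ for expectation given $u_1,\dots,u_{t-1}$. We claim that
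$$\mathbb E_t X_{t+1}^2\le(X_t+3\eta^2)^2. \tag{6}$$
If $s_t=0$, then $X_{t+1}=0$ and there is nothing to prove. Otherwise,
$$0\le X_{t+1}\le Y:=\|z_{t+1}\|^2+c\,t\,s_t=X_t+\eta^2+cs_t-2\eta\,h_t\cdot z_t.$$
Since $r(x_t)\ge r(\tilde x_t)$, Thm. 2 gives $2\eta\,\mathbb E_t[h_t\cdot z_t]\ge cs_t$. Thus $Y$ has conditional mean at most $X_t+\eta^2$. Its conditional variance is at most $4\eta^2\|z_t\|^2\le4\eta^2X_t$. Therefore $\mathbb E_tY^2\le(X_t+\eta^2)^2+4\eta^2X_t\le(X_t+3\eta^2)^2$, proving (6).

By (6) and the triangle inequality, $\|X_{t+1}\|_{L^2}\le\|X_t\|_{L^2}+3\eta^2$. Since $X_1\le D$ and $X_{T+1}\ge cTs_{T+1}$, we obtain
$$\big\|\big(r(\tilde x_{T+1})-r(p)\big)_+\big\|_{L^2}\le2\gamma+\frac{D}{cT}+\frac{3\eta^2}{c}\le\Big(\frac1{10}+1+\frac9{40}\Big)\sqrt{\frac\epsilon\beta}\le\sqrt{\frac{2\epsilon}\beta}.$$
This is (5). For $p=x^*$, multiplying (5) by $\beta/2$ gives the last assertion. $\square$

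**Remark 2 (Why the potential is squared).** The drift controls $r$, whereas the error is $\beta r^2/2$. Summing the drift until the first $\epsilon$-optimal iterate, as in Lem. 6 of SKM, bounds the expected time to reach such an iterate. A further argument is needed to bound the expected error at a fixed time, and (6) supplies it.

**Remark 3 (Lipschitz objectives).** The proof uses only that $f$ is convex and continuously differentiable, and that $r$ is 1-Lipschitz and orders points as $f$ does. If such an $f$ is $L$-Lipschitz, take $r=(f-f(x^*))/L$ and replace $\sqrt{\epsilon/\beta}$ by $\epsilon/(\sqrt2L)$ in (4). Alg. 1 then reaches expected error $\epsilon$ with $T=\lceil60\,dL^2D/\epsilon^2\rceil$, with no smoothness bound.

### 4.2. $f$ is also $\alpha$-strongly convex

SKM obtain a logarithmic rate by restarting Alg. 1. The schedule printed in their Alg. 2 has the same step size in all phases after the first. In dimension one this confines the iterates to a discrete set independent of $\epsilon$, so some modification is necessary. We use a radius that doubles after a long move and halves otherwise, as in Lobanov (2026).

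Let $\mathrm{Run}(x,D,\epsilon)$ denote the output of Alg. 1 started at $x$, with the largest $\gamma$ and the smallest integer $T$ allowed by (4).

> **Algorithm 2** Restarted $\beta$-NGD$(x_1,D,\epsilon)$
>
> Let $x$ be the better of two independent copies of $\mathrm{Run}(x_1,D,\alpha D/2)$, and set $R=4\sqrt D$.
>
> Repeat $K=\lceil\log_{4/3}(1+\alpha D/\epsilon)\rceil$ times:
>
> 1. Set $y=\mathrm{Run}(x,4R^2,2^{-11}\alpha R^2)$.
> 2. Double $R$ if $\|y-x\|>R$, and halve it otherwise. Then set $x=y$.
>
> Return $x$.

**Theorem 4 (Strongly convex case).** *If $f$ is also $\alpha$-strongly convex and $\|x_1-x^*\|^2\le D$, then Alg. 2 has expected error at most $\epsilon$ and makes $O\big(\frac{d\beta}{\alpha}\log(2+\frac{\alpha D}\epsilon)\big)$ comparisons.*

For $\epsilon\le\alpha/2$ the logarithm is at most $\log(\alpha/\epsilon)+D$, which gives the query bound in Thm. 7 of SKM. Logarithmic dependence on $D$ is also stated by Ren et al. (2026).

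*Proof.* Each call to Run makes $O(d\beta/\alpha)$ comparisons, which gives the count. Put $\sigma=\sqrt{\beta/\alpha}\;r$. Strong convexity gives $\|x-x^*\|\le\sigma(x)$ for all $x$.

Condition on the pair $(x,R)$ at the start of a phase, and let $B$ be the closed ball of radius $R$ about $x$. We first show that
$$\Pr\big(y\in B\text{ and }\sigma(y)>R/8\big)\le1/16. \tag{7}$$
For any fixed $p$ within $2R$ of $x$, (5) and Markov's inequality give $\sigma(y)\le\sigma(p)+R/8$ with probability at least $15/16$. Let $b$ minimize $f$ over $B$. If $\|b-x^*\|\le R$, take $p=x^*$, and (7) follows. Otherwise take $p=b+\lambda(x^*-b)$ with $\lambda=R/\|b-x^*\|$. By convexity,
$$\sigma(p)\le\sqrt{1-\lambda}\,\sigma(b)\le\sigma(b)-\lambda\sigma(b)/2\le\sigma(b)-R/2.$$
So with probability at least $15/16$ we have $\sigma(y)<\sigma(b)$, which forces $y\notin B$. This proves (7).

Now let $W=(4\sigma(x))^4/R^2$ and $\Phi=R^2+W$, and let $\Phi'$ be the value of $\Phi$ after the phase. Recall that $\sigma(y)\le\sigma(x)$.

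**Case 1 ($y\notin B$).** Here $R<\|y-x\|\le2\sigma(x)$, so $W\ge16R^2$ and $\Phi'\le4R^2+W/4\le\Phi/2$.

**Case 2 ($y\in B$).** Here $\Phi'=R^2/4+4(4\sigma(y))^4/R^2$. This is always at most $4\Phi$, and it is at most $R^2/2\le\Phi/2$ if $\sigma(y)\le R/8$.

By (7), $\mathbb E[\Phi'\mid x,R]\le\Phi/2+4\Phi/16=3\Phi/4$.

Each of the two initial runs has $\mathbb E\sigma^2\le D$ by Thm. 3. By independence the better one has $\mathbb E\sigma^4\le D^2$, so initially $\mathbb E\Phi\le32D$. Since $\Phi\ge32\sigma(x)^2=64(f(x)-f(x^*))/\alpha$, the final expected error is at most $(3/4)^K\alpha D/2\le\epsilon$. $\square$

## 5. General Case: Noisy Comparisons

### 5.1. Recovering the True Sign

Given a confidence level $\delta\in(0,1)$, the sign-recovery routine of SKM repeats a duel until the sum of the first $n$ replies exceeds $b_n=\sqrt{2n\log(8n^2/\delta)}$ in absolute value. It returns the sign of that sum, and does not need to know $\nu$.

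**Lemma 5.** *There is an event of probability at least $1-\delta$, determined by the flips alone, on which sign-recovery is correct and uses $O(\nu^{-2}\log\frac1{\nu\delta})$ queries.*

*Proof.* Let $S_n$ be the number of correct replies minus the number of incorrect ones among the first $n$. Hoeffding's inequality gives $\Pr(S_n\le2\nu n-b_n)\le e^{-b_n^2/(2n)}=\delta/(8n^2)$. So with probability at least $1-\delta$, we have $S_n>2\nu n-b_n$ for all $n$.

On this event $S_n>-b_n$ always, so the routine cannot return the wrong sign. It has stopped once $\nu n\ge b_n$, that is, once $\nu^2n\ge2\log(8n^2/\delta)$. This holds for some $n=O(\nu^{-2}\log\frac1{\nu\delta})$. $\square$

### 5.2. Guarantees under Noise

**Theorem 6 (Noisy case).** *Suppose $\|x_1-x^*\|^2\le D$ and $\delta\in(0,1)$. Take the algorithm of Thm. 3 or of Thm. 4, under the corresponding assumptions, and let $N$ be its number of comparisons. Replace each comparison by sign-recovery with confidence level $\delta/N$. With probability at least $1-\delta$ over the noise, the resulting method uses*
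$$O\Big(\frac N{\nu^2}\log\frac N{\nu\delta}\Big)$$
*queries, and its expected error over the random directions is at most $\epsilon$.*

*Proof.* Assign to each of the $N$ calls its own sequence of flips, independent of the directions. By a union bound, the events of Lem. 5 hold for all calls with probability at least $1-\delta$. Fix any such realization of the flips. The directions keep their distribution, and the run coincides with the noiseless one. Thm. 3 or Thm. 4 therefore applies. $\square$

**Remark 4.** In the nontrivial range $\epsilon\le\beta D$, taking $N=O(d\beta D/\epsilon)$ gives the bound $O\big(\frac{d\beta D}{\epsilon\nu^2}\log\frac{d\beta D}{\epsilon\nu^2\delta}\big)$ of SKM's Thm. 10. We use the noiseless step size, as their proof does; their statement has an additional factor $(2p-1)^2$ with $p$ undefined. Taking $N$ from Thm. 4 gives the rate $\tilde O\big(\frac{d\beta}{\alpha\nu^2}\log\frac1\epsilon\big)$ of their Thm. 11.

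## 6. Conclusion and Perspective

The analysis of $\beta$-NGD does not require a duel to approximate the gradient at the current point. It is enough that all nearby gradients point away from the minimizer and that reversing the perturbation reverses the comparison. Oddness is used only through Lem. 1, so other perturbation schemes could be approached through an $L^1$ Poincaré inequality for their sampling body. It would be interesting to know whether this also removes the bias estimates from the accelerated and Riemannian methods.

## References

- Bergou, E. H., Gorbunov, E., and Richtárik, P. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 2020.
- Bobkov, S. G. and Volzone, B. On Gilles Pisier's approach to Gaussian concentration, isoperimetry, and Poincaré-type inequalities. *Electronic Journal of Probability*, 29(45), 2024.
- Flaxman, A. D., Kalai, A. T., and McMahan, H. B. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.
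- Hazan, E., Levy, K. Y., and Shalev-Shwartz, S. Beyond convexity: stochastic quasi-convex optimization. In *NeurIPS*, 2015.
- Lobanov, A. A few accelerated results when the oracle can only compare function values. arXiv:2612.48260, 2026.
- Nesterov, Y. Minimization methods for nonsmooth convex and quasiconvex functions. *Matekon*, 1984.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.
- Ren, Y., Roy, A., and Ma, S. Riemannian dueling optimization. arXiv:2603.00023, 2026.
- Richtárik, P. and Mahran, A. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
- Saha, A., Koren, T., and Mansour, Y. Dueling convex optimization. In *ICML*, PMLR 139, 2021.
- Saha, A., Koren, T., and Mansour, Y. Dueling convex optimization with general preferences. arXiv:2210.02562, 2022.
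- Saha, A., Feldman, V., Koren, T., and Mansour, Y. Faster convergence with multiway preferences. arXiv:2312.11788, 2023.
- Scheinberg, K. and Xiong, Z. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
- Yue, Y. and Joachims, T. Interactively optimizing information retrieval systems as a dueling bandits problem. In *ICML*, 2009.
- Zhang, C. and Li, T. Comparisons are all you need for optimizing smooth functions. arXiv preprint, 2024.
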